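# A sharp dynamical glass transition for hard spheres of odd diameter on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hard spheres of odd diameter $d$ on $\{0,1\}^n$, that is, random binary codes of minimum distance $d$, for $n\to\infty$ and $d/n\to\delta\in(0,1/2)$. Let $\tilde\rho$ be the density in units of the Varshamov–Gilbert bound. We prove that the equilibrium liquid has a sharp dynamical glass transition. When the spheres move by single bit flips, it occurs at
$$\tilde\rho\sim\frac{\delta\,\ln n}{(1-2\delta)\,|\ln(1-\delta)|}.$$
Below this density a tagged sphere relaxes exponentially, at a rate that we compute. Above it, and up to $\tilde\rho=cn$ for a small constant $c(\delta)>0$, almost all spheres are frozen forever, even if $e^{cn}$ of them may move at once. The Gibbs measure then splits into clusters whose number accounts, to leading order, for the whole entropy. For jumps of $r$ bits, with $\ln^2n\le r\le\gamma(\delta)n$, the same holds with threshold $\ln\binom nr$. The transition is not thermodynamic: the entropy is that of the liquid on both sides.

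---

Binary codes of length $n$ and minimum distance $d$ are the configurations of a gas of hard spheres on the hypercube. The natural unit of density is the Varshamov–Gilbert value, one sphere per excluded volume $V$. Parisi and Zamponi [1] computed the entropy of this gas in the hypernetted chain approximation, and found that it vanishes at reduced density $\tilde\rho\simeq2\ln V$, which is of order $n$. They conjectured that a glass transition intervenes, and ended their paper by asking whether the system has one.

A mean-field glass former is expected to have two transitions. At the *dynamical* transition the particles become caged and phase space breaks into many pieces, while the free energy stays regular. At the *ideal* transition the entropy of these pieces vanishes. Here we prove, for odd $d$, that the dynamical transition exists, and we locate it. The model has no quenched disorder and we make no approximation. We do not prove the ideal transition conjectured in [1], and we give no new bound on the size of codes.

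For single bit flips the arrest occurs at a density of order $\ln n$, far below the scale $n$ suggested by the analogy with continuous space. Longer jumps postpone it. When a jump changes a small positive fraction of the bits, the arrest occurs at a density of order $n$.

Section I defines the model and Section II recalls earlier work. Section III states and proves the theorem, and Section IV discusses what remains open. One estimate on Krawtchouk polynomials is left to the Appendix.

## I. HARD SPHERES AND THEIR DYNAMICS

### A. Definitions

We identify the hypercube with $\mathbb F_2^n$ and write $|x|$ for the Hamming weight. Let $B_t=\{x:|x|\le t\}$ and $V_t=|B_t|$, and put $B=B_{d-1}$, $V=V_{d-1}$. **Throughout, $d$ is odd, $d/n\to\delta\in(0,1/2)$, and $n$ is large.**

A *code* is a set $C$ whose points, called spheres, are at mutual distance at least $d$. Its set of *free sites* $F=F(C)$ is the complement of $C+B$. The Gibbs measure at fugacity $z>0$ is
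$$\mu(C)=z^{|C|}/\mathcal Z .$$
We write $\mathbb P,\mathbb E$ for probability and expectation under $\mu$. The density, reduced density, mean number of spheres and entropy are
$$\rho=\mathbb P(0\in C),\qquad \tilde\rho=\rho V,\qquad N=2^n\rho,\qquad \mathcal S=-\mathbb E\ln\mu(C).$$
We also use
$$\ell=|\ln(1-\delta)|,\qquad \kappa=\rho\binom nd=\Big(\frac{1-2\delta}{\delta}+o(1)\Big)\tilde\rho .$$

### B. Moves and clusters

In the *dynamics of range $r$*, each sphere attempts, at rate $n/r$, a displacement by a uniformly random vector of weight $r$. The attempt is accepted if the sphere remains at distance at least $d$ from all the others. Each bit is thus attempted at rate one, and $\mu$ is reversible.

We start from $\mu(\,\cdot\mid0\in C)$, tag the sphere at the origin, and call $x(t)$ its position. Its correlation function is
$$q(t)=1-\frac2n\,\mathbb E|x(t)| .$$

To describe arrest we allow a much larger set of moves. Let $c$ be the constant fixed in Section I C. A *cooperative move* displaces at most $e^{cn}$ spheres simultaneously, each by at most $r$ bits, so that the final positions are at mutual distance at least $d$. A sphere is *frozen* if no finite sequence of cooperative moves ever displaces it. A *cluster* is a class of codes connected by cooperative moves.

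Put $D_u=(u+B)\setminus B$. The spheres in $x+D_u$ are the *blockers* of the displacement $u$ of the sphere $x$. That displacement, performed alone, is allowed exactly when it has no blockers.

### C. Overlaps and Fourier transform

Let $\theta=(d-1)/(n-d+1)$ and $\omega=2\sqrt\theta/(1+\theta)$. Both have limits in $(0,1)$. The largest term in the binomial expansion of $(1+\theta)^n$ has index $d-1$, so
$$\theta^{-(d-1)}(1+\theta)^n\le(n+1)V. \tag{1}$$
Bounding the indicator of $B_t\cap(u+B_t)$ by $\theta^{(|y|+|y+u|)/2-t}$ and summing over $y$ gives
$$|B_t\cap(u+B_t)|\le(n+1)V\,\theta^{d-1-t}\,\omega^{|u|}. \tag{2}$$
In particular, there is $j_0=O(\ln n)$ such that
$$|B\cap(u+B)|\le V/n^2\qquad\text{for }|u|\ge j_0. \tag{3}$$

Using (2) and the Appendix, we fix first $c>0$ and then $\gamma\in(0,1/4)$, depending only on $\delta$, so that the following hold with $B^+=B_{d+\gamma n}$:

*i)* all eigenvalues of the matrix $\mathbf 1_B(x+y)$ are at least $-Ve^{-100cn}$;

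*ii)* $V_{d/2}\le Ve^{-100cn}$, and $|B^+\cap(u+B^+)|\le Ve^{-100cn}$ whenever $|u|\ge d/2$;

*iii)* $|B^+|\le Ve^{cn}$ and $V_{\gamma n}\le e^{cn/2}$.

Only *i)* uses the parity of $d$.

## II. KNOWN RESULTS

Procacci and Scoppola [2] proved that the virial series converges for small $\tilde\rho$. Following the Euclidean work of Frisch and Percus [3], Ref. [1] argued that the entropy per sphere remains $1-\ln\rho-\tilde\rho/2$ well beyond that range. It also found evidence that, for even $d$, the spheres concentrate on one parity class. This is why we take $d$ odd.

Ramezanpour and Zecchina [4] treated the model with the cavity method. They predicted clustering at $\tilde\rho\simeq n\ln2$, counting a sphere as frozen when it has no other available site in the whole cube. For Euclidean spheres in infinite dimension, Maimbourg, Kurchan and Zamponi [5] derived the dynamical transition, and Ikeda and Zamponi [6] argue that its position depends strongly on the allowed moves. These three works are not rigorous. We know of no earlier proof of such a transition for hard spheres in high dimension. Shattering and sharp freezing thresholds have been proved for random constraint satisfaction problems [7], where the quenched disorder is an essential tool.

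We borrow several methods:

- Lemma 1 is not new. It is the Bochner argument of [8, 9]. The smallest-eigenvalue criterion for the hard-core model is due to Chen et al. [10]. Göbel et al. [11] reproved it by this argument and applied the method to Euclidean hard spheres. We include the short proof because we also need identity (7), a Gibbsian form of the Skorokhod isometry.
- Section III D uses the core-peeling idea of [7] and the intermediate-scale argument of Aizenman and Lebowitz [12].
- Section III E uses the resolvent approach to tagged particles of Kipnis and Varadhan [13].

## III. THE GLASS TRANSITION

We consider two regimes. In each we define a threshold $\tilde\rho_g$ and an acceptance rate $p$:

| range | $\tilde\rho_g$ | $p$ |
|---|---|---|
| $r=1$ | $\dfrac{\delta\ln n}{(1-2\delta)\,\ell}$ | $\exp\big[-\rho\binom{n-1}{d-1}\big]=e^{-(1-2\delta+o(1))\tilde\rho}$ |
| $\ln^2n\le r\le\gamma n$ | $\ln\binom nr$ | $e^{-\tilde\rho}$ |

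By *iii)*, $\tilde\rho_g\le cn/2$ in both.

**Theorem.** *Let $d$ be odd with $d/n\to\delta\in(0,1/2)$. Let $r=1$ or $\ln^2n\le r\le\gamma n$, and fix $\varepsilon\in(0,1)$.*

*(a) If $\tilde\rho\le(1-\varepsilon)\tilde\rho_g$, then*
$$\sup_{t\ge0}\big|q(t)-e^{-2pt}\big|\to0 .$$

*(b) If $(1+\varepsilon)\tilde\rho_g\le\tilde\rho\le cn$, the tagged sphere is frozen with probability at least $1-e^{-a\tilde\rho}$, where $a=a(\delta,\varepsilon)>0$. In particular $\inf_{t\ge0}q(t)\to1$. Moreover, the least number of clusters with total probability at least $1/2$ is $\exp[(1+o(1))\mathcal S]$.*

*In both cases*
$$\mathcal S/N=1-\ln\rho-\tilde\rho/2+O(e^{-30cn}). \tag{4}$$

The threshold for $r=1$ has a simple origin. A sphere has about $\kappa$ others at distance exactly $d$, and each of them blocks a fraction $\delta$ of the $n$ directions. This leaves about $n(1-\delta)^\kappa$ free directions, and this number crosses one at $\tilde\rho_g$.

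Three things are needed to turn this into a proof. First, we need the local structure of the liquid far outside the range of [2] (Sections A and B). Second, above $\tilde\rho_g$ some spheres are still mobile, and we must show that they cannot free the others in an avalanche (Sections C and D). Third, below $\tilde\rho_g$ we must show that a sphere with free directions really diffuses, and does not just rattle (Sections E to G).

### A. A variance inequality

In this subsection the fugacity may depend on the site, with $0\le z_x\le e^{2cn}/V$. Comparing the weights of $C$ and $C\cup x$ gives, for any $\Phi$,
$$\mathbb E\sum_{x\in C}\Phi(x,C\setminus x)=\mathbb E\sum_{x\in F}z_x\Phi(x,C). \tag{5}$$
For $x\in F(C)$ put $\nabla_xf(C)=f(C\cup x)-f(C)$. If $R(x)=R(x,C)$ vanishes for $x\notin F(C)$, put
$$\operatorname{div}R=\sum_{x\in C}R(x,C\setminus x)-\sum_xz_xR(x,C).$$
Then (5) gives
$$\mathbb E[f\operatorname{div}R]=\mathbb E\sum_{x\in F}z_xR(x)\nabla_xf. \tag{6}$$

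**Lemma 1.** *For all such $R$ and all $f$,*
$$\mathbb E(\operatorname{div}R)^2=\mathbb E\sum_{x\in F}z_xR(x)^2+\mathbb E\sum_{x,y\in F}z_xz_y\,\nabla_xR(y)\,\nabla_yR(x), \tag{7}$$
$$\operatorname{Var}f\le2\,\mathbb E\sum_{x\in F}z_x(\nabla_xf)^2. \tag{8}$$

*Proof.* Apply (6) to $f=\operatorname{div}R$, using
$$\nabla_y\operatorname{div}R=R(y,C)+\sum_{x\in C}\nabla_yR(x,C\setminus x)-\sum_{x\in F}z_x\nabla_yR(x,C).$$
By (5), the middle term contributes $\mathbb E\sum_{x,y\in F}z_xz_yR(y,C\cup x)\nabla_yR(x,C)$. Adding the other two contributions gives (7).

Now take $R(x)=\nabla_xf$. If $|x+y|\ge d$, the product $\nabla_xR(y)\nabla_yR(x)$ is a square. Otherwise it equals $R(x)R(y)$. By *i)*, the double sum in (7) is therefore at least
$$-Ve^{-100cn}\sum_xz_x^2R(x)^2\ge-\tfrac12\sum_xz_xR(x)^2 .$$
Hence the operator $\mathcal M=\operatorname{div}\nabla$, which is self-adjoint and nonnegative by (6), satisfies $\mathcal M^2\ge\mathcal M/2$. Its kernel consists of the constants, because every code can be emptied one sphere at a time. This proves (8). ∎

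### B. The liquid is locally an ideal gas

We return to a uniform fugacity.

**Lemma 2.** *If $zV\le e^{2cn}$, then for every set $U$ with $|U|\le Ve^{6cn}$,*
$$\big|\ln\mathbb P(C\cap U=\emptyset)+\rho|U|\big|\le e^{-30cn}.$$

*Proof.* Let $\mathbb E_s$ and $\mathcal Z_s$ refer to fugacity $sz$ on $U$ and $z$ elsewhere, and put $Y=z|F\cap U|$. By (5), $\frac{d}{ds}\ln\mathcal Z_s=\mathbb E_sY$. Therefore
$$-\ln\mathbb P(C\cap U=\emptyset)=\int_0^1\mathbb E_sY\,ds,\qquad \mathbb E_1Y=\rho|U|.$$
Since $|\nabla_yY|\le z|U\cap(y+B)|$, inequality (8) and *ii)* give
$$\operatorname{Var}_sY\le2z^3\sum_{x,x'\in U}|(x+B)\cap(x'+B)|\le2z^3|U|V(V+|U|)e^{-100cn}\le4e^{-82cn}.$$
Also $\operatorname{Var}_s|C\cap U|\le2sz|U|\le2se^{8cn}$. Thus
$$\Big|\frac d{ds}\mathbb E_sY\Big|=\frac1s\big|\operatorname{Cov}_s(Y,|C\cap U|)\big|\le3s^{-1/2}e^{-37cn},$$
and integration finishes the proof. ∎

Since $\rho=z\,\mathbb P(C\cap B=\emptyset)$, we obtain
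$$z=\rho\exp\big[\tilde\rho+O(e^{-30cn})\big]. \tag{9}$$
The density increases with $z$, and at $zV=e^{2cn}$ equation (9) gives $\tilde\rho>cn$. So Lemma 2 applies whenever $\tilde\rho\le cn$, **which we assume from now on**. Note that then $z\le1$. Integrating $d\mathcal S=-\ln z\,dN$ with (9) proves (4).

Let $\Pi$ be the ideal gas of density $\rho$: the multiset with an independent Poisson number of points, of mean $\rho$, on each site.

**Lemma 3.** *Let $X$ be a code with $1\le|X|\le n^2$, and let $U\subset(X+B^+)\setminus(X+B)$. For every family $\mathcal F$ of multisets in $U$,*
$$\mathbb P(X\subset C,\ C\cap U\in\mathcal F)\le2\rho^{|X|}\big[\mathbb P(\Pi\cap U\in\mathcal F)+\exp(-e^{cn})\big].$$

*Proof.* Put $M=\lceil e^{4cn}\rceil$. Let $J\subset U$ be such that $|J|\le M$ and $X\cup J$ is a code. Then
$$\mathbb P(X\subset C,\ C\cap U=J)=z^{|X|+|J|}\,\mathbb P(C\cap W=\emptyset),\qquad W=U\cup\big((X\cup J)+B\big).$$
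By *iii)*, $|W|\le Ve^{6cn}$. The points of $X\cup J$ are at mutual distance at least $d$, so *ii)* gives
$$|W|=|U|+(|X|+|J|)V+O(M^2Ve^{-100cn}).$$
By Lemma 2 and (9), the probability is, uniformly in $J$,
$$(1+o(1))\,\rho^{|X|+|J|}e^{-\rho|U|}=(1+o(1))\,\rho^{|X|}\,\mathbb P(\Pi\cap U=J).$$

Any given $j$ sites are all occupied with probability at most $z^j$. Also $z|U|\le n^2e^{3cn}$. Hence
$$\mathbb P(X\subset C,\ |C\cap U|>M)\le z^{|X|}\frac{(z|U|)^M}{M!}\le\rho^{|X|}e^{n^3}e^{-M},$$
which is covered by the error term. ∎

### C. Cages

In this subsection and the next we assume the hypotheses of part (b). In particular $\tilde\rho\to\infty$ and $\ln V_r=O(\tilde\rho)$. A displacement is now any $u$ with $1\le|u|\le r$, so that $D_u\subset B^+$.

Given an integer $b$, call a sphere *loose* if one of its displacements has fewer than $2b$ blockers.

**Lemma 4.** *There is $\alpha=\alpha(\delta,\varepsilon)\in(0,1)$ with the following property. For every fixed $b$ and large $n$, every code $X$ with $1\le|X|\le n^2$, and every $X'\subset X$,*
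$$\mathbb P(X\subset C,\text{ all spheres of }X'\text{ are loose})\le4\rho^{|X|}e^{-\alpha\tilde\rho|X'|}.$$

*Proof.* Let $\beta$ be the probability that some $D_u$ contains fewer than $2b$ points of $\Pi$. We first show that $\beta\le e^{-2\alpha\tilde\rho}$, with $\alpha$ independent of $b$.

Let $r=1$. The number $K$ of points of weight $d$ is Poisson with mean $\kappa$. It is smaller than $K_0=\lceil(1-\varepsilon/4)\kappa\rceil$ with probability at most $e^{-\varepsilon^2\kappa/32}$. Given $K\ge K_0$, each direction has a $\mathrm{Bin}(K,d/n)$ number of blockers, which is less than $2b$ with probability at most $e^{-(1-o(1))\ell K_0}$. By hypothesis $\ln n\le(1-\varepsilon/2+o(1))\ell\kappa$. A union bound over the directions gives
$$\beta\le e^{-\varepsilon^2\kappa/32}+e^{-(\varepsilon/4-o(1))\ell\kappa}.$$

Let $r\ge\ln^2n$. There are at most $2\binom nr\le2e^{\tilde\rho/(1+\varepsilon)}$ displacements. For those with $|u|\ge j_0$, (3) gives $\rho|D_u|=\tilde\rho-o(1)$. The others number $e^{O(\ln^2n)}=e^{o(\tilde\rho)}$, and satisfy
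$$|D_u|\ge(1-2d/n)V. \tag{10}$$
Indeed, if $u_i=1$, then bit $i$ equals one on a fraction at most $d/n$ of $B$, and on a fraction at least $1-d/n$ of $u+B$. Hence
$$\beta\le e^{-(\varepsilon/2-o(1))\tilde\rho}+e^{-(1-2\delta-o(1))\tilde\rho}.$$

Now, for $x\in X'$, let $U_x$ be the part of $x+(B^+\setminus B)$ that lies in no ball $x'+B^+$ with $x'\in X\setminus x$. The sets $U_x$ are disjoint. By *ii)*, each was obtained by removing at most $n^2Ve^{-100cn}$ sites. If $x$ is loose, some $(x+D_u)\cap U_x$ contains fewer than $2b$ spheres. For $\Pi$ these events are independent, and each has probability at most $\beta+n^3e^{-100cn}\le e^{-\alpha\tilde\rho}$. Apply Lemma 3 to $U=\bigcup_xU_x$. ∎

Call two distinct spheres *neighbors* if their difference lies in $B^+$. Put $k=\lceil3/c\rceil$.

**Lemma 5.** *With probability at least $1-8^{-n}$, every nonempty $X\subset C$ with $|X|\le e^{cn}$ contains a sphere with fewer than $k$ neighbors in $X$.*

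*Proof.* Let $X$ be a counterexample, of size $L>k$. Given an ordering of $X$, call a sphere exceptional if it has at most one earlier neighbor. In a random ordering each sphere is exceptional with probability at most $2/k$. So some ordering has at most $2L/k\le L/2$ exceptional spheres.

We sum $z^L$ over all such ordered codes. There are at most $2^L$ choices for the exceptional indices, and each exceptional sphere contributes a factor at most $2^n$. Any other sphere lies in the intersection of two translates of $B^+$ centered at earlier spheres. By *ii)* it contributes at most $L^2zVe^{-100cn}\le e^{-96cn}$. The total is at most
$$\big(2\cdot2^{2n/k}e^{-48cn}\big)^L\le e^{-cnL}.$$
Now sum over $L>k$. ∎

### D. Can the cages be opened?

Fix $b\ge2k$ so large that $V_r^{k/b}\le e^{\alpha\tilde\rho/8}$. Mark all loose spheres. Then, as long as possible, mark an unmarked sphere $x$ having a displacement $u(x)$ with at least $b$ marked blockers. Record $b$ of these blockers as the *causes* of $x$.

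When the process stops, each displacement of an unmarked sphere has more than $b$ unmarked blockers. We now work on the event of Lemma 5.

*Unmarked spheres are frozen.* In any sequence of cooperative moves, consider the first one that displaces an unmarked sphere. Let $X$ be the set of unmarked spheres it displaces. For $x\in X$, every unmarked blocker of the displacement of $x$ must move too. So each sphere of $X$ has at least $k$ neighbors in $X$, contrary to Lemma 5.

*Few spheres are marked.* For a marked sphere $x$, let $W(x)$ consist of $x$, its causes, their causes, and so on. Suppose $L=|W(x)|\le n^2$. By repeated use of Lemma 5, $W(x)$ contains at most $kL$ pairs of neighbors. Each member that is not loose forms $b$ such pairs with its causes, and all these pairs are distinct. So at most $kL/b\le L/2$ members are not loose.

Attach each member other than $x$ to a member of which it is a cause. This produces a *witness* of size $L$, by which we mean a rooted plane tree of $L$ distinct spheres with the following properties:

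- at most $kL/b$ vertices $y$ carry a displacement $u(y)$, and their children lie in $y+D_{u(y)}$;
- all other vertices are loose and have no children.

There are at most $4^L$ plane trees, $2^L$ choices of the vertices carrying a displacement, $V_r^{kL/b}$ choices of these displacements, and $2^nV^{L-1}$ choices of positions. By Lemma 4, the expected number of witnesses of size $L\le n^2$ is at most
$$8^L\,V_r^{kL/b}\,2^nV^{L-1}\cdot4\rho^Le^{-\alpha\tilde\rho L/2}\le Ne^{-\alpha\tilde\rho L/4}. \tag{11}$$

If $|W(x)|\ge n$ for some $x$, then the first such $x$ to be marked has $|W(x)|\le1+b(n-1)\le n^2$. By (11) this has probability at most $8^{-n}$, because $\tilde\rho\to\infty$. Otherwise every marked sphere is the root of a witness of size less than $n$. Including the two exceptional events, we get
$$\mathbb E\,\#\{\text{spheres that are not frozen}\}\le N\sum_{L\ge1}e^{-\alpha\tilde\rho L/4}+2\cdot8^{-n}2^n\le Ne^{-\alpha\tilde\rho/5}.$$
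By translation invariance, this proves the first claim of (b) with $a=\alpha/5$.

*Counting the clusters.* By (8) and (5), $\operatorname{Var}|C|\le2N$. Let $\eta_n\to0$ slowly enough. Let $\mathcal G$ be the set of codes with $\big||C|-N\big|\le\eta_nN$ and at most $\eta_nN$ spheres that are not frozen. Then $\mu(\mathcal G)\to1$.

Since $|\ln z|=O(n)$, each $C\in\mathcal G$ has probability $e^{-\mathcal S+o(nN)}$. Its cluster contains at most $2^{n\eta_nN}$ codes, all of the same probability. So every cluster meeting $\mathcal G$ has probability $e^{-\mathcal S+o(nN)}$, and the remaining clusters have total probability $o(1)$. Finally, (4) and $V\ge e^{100cn}$ show that $\mathcal S$ is of order $nN$. This completes the proof of (b). ∎

### E. Relaxation of a tagged sphere

We turn to part (a). A state is now a pair $(x,C)$, where $x$ is the tagged sphere and $C$ is the set of the *other* spheres, so that $x\in F(C)$. The generator $\mathcal L$ is self-adjoint for the probability measure proportional to $z^{|C|}$. Given $x=0$, the law of $C$ is the Gibbs measure with fugacity zero on $B$. We denote it by $\mathbb P^*,\mathbb E^*$.

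Put $\chi=(-1)^{x_1}$. By symmetry $q(t)=\langle\chi,e^{t\mathcal L}\chi\rangle$, so $q$ is nonnegative and nonincreasing. Moreover $\mathcal L\chi=-2A\chi$. Here $A$ is the fraction of allowed displacements of the tagged sphere, among those with $|u|=r$ and $u_1=1$.

Fix $\lambda>0$ and let $g$ solve $(\lambda p-\mathcal L)g=\lambda p\chi$. Then $|g|\le1$, and by translation invariance $g(x,C)=\chi(x)h(C+x)$ for some $h$. We have
$$\mathbb E^*h=\langle\chi,g\rangle=\lambda\int_0^\infty e^{-\lambda t}q(t/p)\,dt .$$
Pairing the equation for $g$ with $\chi$, and then with $g$, gives
$$\lambda p\,\mathbb E^*h+2\,\mathbb E^*[Ah]=\lambda p,\qquad \langle g,-\mathcal Lg\rangle\le\lambda p. \tag{12}$$

It suffices to prove that
$$\mathbb E^*[Ah]=p\,\big(\mathbb E^*h+o(1)\big). \tag{13}$$
Indeed, (12) then gives $\mathbb E^*h\to\lambda/(\lambda+2)$ for every $\lambda$. By the continuity theorem for Laplace transforms, $q(t/p)\to e^{-2t}$. The convergence is uniform because $q$ is monotone and nonnegative.

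We will use the following consequence of Lemma 2. Uniformly over sets $D$ disjoint from $B$ with $|D|\le2V$,
$$\mathbb P^*(C\cap D=\emptyset)=(1+o(1))\,e^{-\rho|D|}. \tag{14}$$

### F. Long jumps

Let $r\ge\ln^2n$. By (3) and (14), each displacement of weight $r$ is allowed with probability $(1+o(1))p$. Two displacements at distance at least $j_0$ are both allowed with probability $(1+o(1))p^2$. Hence $\mathbb E^*A=(1+o(1))p$, and
$$\mathbb E^*A^2\le(1+o(1))p^2+2p\,V_{j_0}\Big/\binom{n-1}{r-1}.$$
By hypothesis $p\binom{n-1}{r-1}\ge n^{-1}\binom nr^{\varepsilon}$, which is much larger than $V_{j_0}=e^{O(\ln^2n)}$. So $A/p\to1$ in $L^2$, and (13) follows.

### G. Single flips

Let $r=1$, and put $D=\{y:|y|=d,\ y_1=1\}$. Now $A$ is the indicator of $C\cap D=\emptyset$, and it does not concentrate. We must show that $h$ is insensitive to the spheres in $D$. The idea is to carry such a sphere a short distance away along a random path. This hardly changes $h$, by (12). At the end of the path the sphere is one among very many, and its presence cannot be detected.

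Here $\tilde\rho=O(\ln n)$, so $zV$, $z/\rho$ and $1/p$ are all at most $n^{O(1)}$. For $0\le s\le1$, let $\mathbb E_s$ refer to fugacity zero on $B$, $sz$ on $D$, and $z$ elsewhere. Thus
$$\mathbb E_1=\mathbb E^*,\qquad \mathbb E_0h=\mathbb E^*[Ah]/\mathbb E^*A .$$
By (14), $\mathbb E^*A=(1+o(1))p$. So (13) follows if $\frac d{ds}\mathbb E_sh\to0$ uniformly in $s$. Note also that
$$\mathbb E_sf\le(2/p)\,\mathbb E^*f\qquad\text{for }f\ge0. \tag{15}$$

**Step 1: sums over $D$ do not fluctuate.** Suppose that $\Phi(y,C)\in[0,1]$ vanishes for $y\notin F(C)$ and depends only on $y$ and $C\cap(y+B^+)$. Put $Y_\Phi=z\sum_{y\in D}\Phi(y,C)$. For $w\notin B$,
$$|\nabla_wY_\Phi|\le z|D\cap(w+B^+)|\le zVe^{-100cn}.$$
Also $\sum_w|D\cap(w+B^+)|\le V^2e^{cn}$. By (8), $\operatorname{Var}^*Y_\Phi\le2(zV)^3e^{-99cn}$. With (15) and (5) this gives
$$\mathbb E_s\big|Y_\Phi-\mathbb E^*Y_\Phi\big|=o(1),\qquad \mathbb E^*Y_\Phi=\mathbb E^*\!\!\sum_{y\in C\cap D}\!\!\Phi(y,C\setminus y). \tag{16}$$

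Lemma 3 gives $\mathbb E^*|C\cap D|^2=O(\ln^2n)$. Applying (16) to $Y=z|D\cap F|$, we find $\mathbb E_sY=O(\ln n)$ and $\operatorname{Cov}_s(h,Y)=o(1)$. Then, by (5),
$$\frac d{ds}\mathbb E_sh=\frac1s\operatorname{Cov}_s(h,|C\cap D|)=z\,\mathbb E_s\!\!\sum_{y\in D\cap F}\!\!\nabla_yh+o(1). \tag{17}$$

**Step 2: the escape path.** Put $\eta=\varepsilon/8$ and fix $\delta'\in(\delta,1/2)$. Let $T$ be the least odd integer exceeding $\ln^2n$. Regard $F^*=F(C\cup0)$ as an induced subgraph of the hypercube, with adjacency $\sim$ and degrees $\deg$. Call a site of $F^*$

- *poor* if its degree is less than $n^\eta$;
- *biased* if it is not poor and more than a fraction $\delta'$ of its adjacent sites have smaller weight;
- *good* otherwise.

Let $Q$ be the transition matrix of the simple random walk on $F^*$, with the rows and columns of poor and biased sites set to zero. Then
$$\deg(y)\,Q^j(y,w)=\deg(w)\,Q^j(w,y). \tag{18}$$
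Put $R(w)=\sum_{y\in D\cap F}Q^T(y,w)$, and set $R=0$ outside $F^*$. With $y$ running over $D\cap F$, we have $z\sum_y\nabla_yh=\Sigma_1+\Sigma_2+\Sigma_3$, where
$$\Sigma_1=z\sum_y\Big(1-\sum_wQ^T(y,w)\Big)\nabla_yh,$$
$$\Sigma_2=z\sum_{y,w}Q^T(y,w)\,[h(C\cup y)-h(C\cup w)],\qquad \Sigma_3=z\sum_wR(w)\nabla_wh .$$
We show that each term has expectation $o(1)$ under $\mathbb E_s$.

**Step 3: the path is rarely interrupted.** The bracket in $\Sigma_1$ is the probability that the walk from $y$ meets a biased or poor site at one of the times $0,\dots,T$. Also $|\nabla_yh|\le2$.

We first treat biased sites. A site of weight $d$ is never biased. If $d<|w|\le d+T$, the sites adjacent to $w$ are the same in $F^*$ as in $F(C)$. The measure $\mu$ is invariant under permutations of the directions at $w$. So, given that $w$ is free and given its degree, its free directions form a uniformly random set of that size. A fraction $\delta+o(1)$ of all directions lower the weight. By Hoeffding's inequality for sampling without replacement, $w$ is biased with probability $\exp(-\Omega(n^\eta))$.

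Passing from $\mu$ to $\mathbb E_s$ costs a factor at most $2z/(p\rho)=n^{O(1)}$. Summing over $y$ and over the sites within distance $T$ of $y$ costs $z|D|V_T\le e^{O(\ln^3n)}$. Biased sites therefore contribute $o(1)$.

Next let $\Phi(y,C)$ be the probability of meeting a poor site. It satisfies the hypotheses of Step 1, so it is enough to bound $\mathbb E^*Y_\Phi$. In the last sum of (16), translate by $y$. This exchanges the spheres at $y$ and at $0$, and gives
$$\mathbb E^*Y_\Phi=\mathbb E^*\big[\,|C\cap D|\,\psi(0)\big]\le O(\ln n)\,\big(\mathbb E^*\psi(0)\big)^{1/2}.$$
Here $\psi(x)$ is the probability that the simple random walk on $F(C)$, started at $x$, meets a site of degree less than $n^\eta$ by time $T$. For the rest of this step, degrees are taken in $F(C)$.

Let $P$ be the transition matrix of that walk. If $\deg w<n^\eta$, reversibility gives
$$\sum_{x:\ \deg x\ge n^{2\eta}}P^j(x,w)\le n^{-\eta}.$$
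Sum over such $w\in F$ and over $j\le T$, average under $\mu$, and divide by $\mathbb E|F|$. By translation invariance,
$$\mathbb E^*\psi(0)\le(T+1)n^{-\eta}+\mathbb P^*(\deg0<n^{2\eta}).$$

Now $\deg0$ is the number of coordinates on which all spheres of weight $d$ vanish. By Lemma 3 we may estimate the last probability for $\Pi$. By hypothesis $\ell\kappa\le(1-\varepsilon+o(1))\ln n$. So the number $K$ of points of weight $d$ satisfies $\ell K\le(1-\varepsilon/2)\ln n$, except with probability $n^{-\Omega(1)}$. Given such a $K$, the degree has mean
$$n(1-d/n)^K\ge n^{\varepsilon/2-o(1)}.$$
Its variance is at most its mean, because distinct coordinates are negatively correlated. Since $2\eta=\varepsilon/4$, Chebyshev's inequality gives $\mathbb P^*(\deg0<n^{2\eta})\le n^{-\Omega(1)}$. Hence $\mathbb E_s|\Sigma_1|=o(1)$.

**Step 4: $h$ changes little along the path.** In the Dirichlet form of (12), keep only the moves of untagged spheres. By (5) and (15),
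$$z\,\mathbb E_s\sum_{w\sim w'\text{ in }F^*}[h(C\cup w)-h(C\cup w')]^2\le\frac2p\cdot2\lambda p=4\lambda,$$
where the sum is over ordered pairs. The flow through $(w,w')$ at step $j+1$ is
$$\phi_j(w,w')=\sum_{y\in D\cap F}Q^j(y,w)\,Q(w,w').$$
Only good sites $y$ contribute, so (18) gives $\phi_j\le n^{-\eta}$. The total flow at each step is at most $|D\cap F|$. Telescoping along the path and applying the Cauchy–Schwarz inequality, we get
$$\mathbb E_s|\Sigma_2|\le T\,(\mathbb E_sY)^{1/2}\,(4\lambda n^{-\eta})^{1/2}=o(1).$$

**Step 5: the endpoint cannot be detected.** The field $R$ is supported in $B^+\setminus B$. Because $T$ is odd, it vanishes on $D$, so the fugacity equals $z$ on its support. By (6),
$$|\mathbb E_s\Sigma_3|=\big|\mathbb E_s[h\operatorname{div}R]\big|\le\big(\mathbb E_s(\operatorname{div}R)^2\big)^{1/2}.$$

A walk of $T$ steps from $w\in F^*$ to $D$ must lower the weight at least $T/2$ times. At a good site it does so with probability at most $\delta'$. By (18) and the Chernoff bound,
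$$R(w)\le n\sum_{y\in D\cap F}Q^T(w,y)\le n\big(2\sqrt{\delta'(1-\delta')}\big)^T,$$
which decays faster than any power of $n$. The first term of (7) is thus at most $z|D|\max R=o(1)$.

Finally, $R(w)$ depends only on the spheres within distance $d+T$ of $w$. A pair $w,w'$ can therefore contribute to the second term of (7) only if both lie in $B^+\setminus B$ and $w+w'\in B^+$. By *ii)* and *iii)* there are at most $V^2e^{-99cn}$ such pairs, each contributing at most $z^2$. Hence $\mathbb E_s\Sigma_3=o(1)$.

All these estimates are uniform in $s$. With (17) they prove (13), and the proof of the Theorem is complete. ∎

## IV. CONCLUSIONS

For odd $d$, hard spheres on the hypercube have a glass transition in the dynamical sense, and it lies inside the region where the liquid entropy of [1] is asymptotically exact. The arrest is abrupt. For single flips, the relaxation time $1/2p$ is less than $n$ at every density covered by part (a), while in part (b) a typical sphere never moves. Its cage is a single lattice site, and the entropy is, to leading order, entirely configurational.

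For the ranges $2\le r<\ln^2n$ we have not determined the threshold. Using (10) for every $u$ in Lemma 4 shows that part (b) holds there with $\tilde\rho_g$ replaced by $(1-2\delta)^{-1}\ln\binom nr$. Even $d$, the critical window, and densities above $cn$ are not treated.

If the formula $\tilde\rho_g=\ln\binom nr$ is extrapolated to $r=d$, it gives $\ln V$ to leading order, half of the density at which the liquid entropy vanishes. The same factor one half is predicted in [6] for insertion–deletion dynamics in Euclidean space. That regime, and with it the ideal glass transition, lies beyond the reach of Lemma 2.

## APPENDIX: THE FOURIER TRANSFORM OF A BALL OF EVEN RADIUS

We show that the negative eigenvalues of $\mathbf 1_B(x+y)$ are exponentially small compared with $V$, which gives *i)*.

The eigenvalues are $\sum_{x\in B}(-1)^{\xi\cdot x}$. For $\xi=0$ this equals $V$. For $|\xi|=j+1$, with $m=n-1$, it equals the Krawtchouk polynomial
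$$\mathcal K(j)=[w^{d-1}]\,(1-w)^j(1+w)^{m-j}.$$
Since $d-1$ is even, $\mathcal K(m-j)=\mathcal K(j)$, so we may assume $j\le m/2$.

Put $\tau=1-2(d-1)/m$, which tends to $1-2\delta>0$. The standard difference equation is
$$(m-j)\,\mathcal K(j+1)=\tau m\,\mathcal K(j)-j\,\mathcal K(j-1).$$
By induction it gives $\mathcal K(j+1)\ge(\tau/2)\mathcal K(j)>0$ for $j\le\tau^2m/4$.

For $\tau^2m/4\le j\le m/2$, write the generating function as $(1-w^2)^j(1+w)^{m-2j}$. Cauchy's estimate on $|w|=\theta$, together with (1), gives
$$|\mathcal K(j)|\le(n+1)V\Big(\frac{1+\theta^2}{(1+\theta)^2}\Big)^{j}\le Ve^{-\Omega(n)} .\qquad∎$$
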